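# `ClusterSHAP`: Privacy-Preserving SHAP Values for Decision Tree Models with Linear Amortized Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** SHAP values divide a prediction among the input features and are a standard way to explain tree ensembles. When the model and the samples are confidential, these values must be computed obliviously. For $T$ full binary trees of depth $D$ on $M$ features, the `XorSHAP` algorithm of Jetchev and Vuille does so with $O(T\widetilde MD2^D)$ secure multiplications per sample, where $\widetilde M=\max(M,2^D)$. We present `ClusterSHAP`, which computes the same values in the same setting: semi-honest Secure Multiparty Computation (SMPC) with full threshold and a trusted dealer. For a fixed number of parties and a batch of at least $D^2+\log M$ samples, it communicates $O(T2^D+M)$ words per sample, including the setup and the dealer's messages. This is linear in the size of the model and the sample. It also removes the factor $D$ per node that remains in the published exact plaintext algorithms. A variant explains a single sample with linear online communication after a sample-independent preparation. These bounds treat real arithmetic as exact. For bounded leaf weights we also analyze a fixed-point version, which has the same per-sample cost and a slightly more expensive setup.

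**Keywords:** Explainable AI, SHAP values, decision tree ensembles, secure multiparty computation, communication complexity

## 1 Introduction

### 1.1 Motivation

A lender or a hospital that acts on the output of a model is often required to say which inputs led to it. SHAP values [LL17] are a common answer, and for tree ensembles they can be computed exactly in polynomial time [LEL18]. If the ensemble was trained on the pooled data of several organizations, however, it may exist only in secret-shared form. The explanation must then be computed without revealing the samples, the split features, the thresholds, the leaf weights or the training statistics.

Jetchev and Vuille [JV23] solved this problem with `XorSHAP`. For every leaf, their algorithm builds a vector indexed by the $2^D$ subsets of the path and another indexed by the $M$ features. The cost per sample is $O(T\widetilde MD2^D)$, which is at least quadratic in the number of leaves of a tree. By comparison, fetching the feature of every split and comparing it with the threshold costs only $O(T2^D+M)$. We ask whether a complete explanation can be obtained within this smaller budget.

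### 1.2 Our contributions

We show that it can, once the cost is amortized over a modest number of samples. As in [JV23], the trees are full, and the model and the samples are additively secret shared. A fixed number of semi-honest parties is assisted by a dealer who colludes with none of them, and all parties but one may collude. We count the words sent by the parties and by the dealer. Section 2.3 gives the precise model, in which a secure multiplication costs $O(1)$.

Put $V=T2^D+M$. Our main result, Theorem 3, gives the last two rows of the following table.

| Algorithm | Cost per sample | Further cost per batch |
|---|---|---|
| `XorSHAP` [JV23] | $O(T\widetilde MD2^D)$ | – |
| Direct variant (scalar multiplications only) | $O(TD2^D+M)$ | $O(V\log M)$ |
| `ClusterSHAP` | $O(T2^D+M)$ | $O(TD^22^D+V\log M)$ |

For batches of at least $D^2+\log M$ samples, the total cost of `ClusterSHAP` is therefore $O(V)$ per sample. When $M\le T2^D$, this improves the bound of [JV23] by a factor of order $\widetilde MD$. The sample-dependent part takes $O(\log D)$ sequential steps. A single sample can also be explained with online cost $O(V)$, after a preparation that does not depend on it.

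The direct variant is an oblivious form of the known plaintext algorithms. The main contribution is the removal of its factor $D$, which rests on three ideas.

1. Repeated features can be absorbed into constants of the model. A sample then acts on each split node through one of three *states*.
2. The lowest $\lceil\log_2 D\rceil$ levels of a tree are covered by *clusters* of $r=O(\log D)$ nodes. Whatever the sample, the functions of a cluster that we need lie in one space of dimension $2r+1$. This space has a nonnegative basis in which all the relevant coordinates are bounded.
3. The contribution of a cluster is obtained by applying a matrix selected by its states. For a batch, this can be done at a cost per sample proportional to the side of the matrix rather than to its area.

The saving of the factor $D$ concerns communication, since the local work remains $O(TD2^D+M)$ per sample. It is also asymptotic. We have not implemented the algorithm, and for the depths used in practice the direct variant may well be faster.

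### 1.3 Prior art

The closest work is [JV23], and we know of no better bound for exact SHAP values of a secret-shared ensemble. Homomorphic encryption can make communication independent of the amount of computation, but it needs computational assumptions and encrypted arithmetic at every gate. Our protocols are information-theoretically secure given the dealer.

In plaintext, `TreeSHAP` [LEL18] uses $O(D^2)$ operations per leaf. This was reduced to $O(D)$ in [KMM+22, YXBR22]. The algorithms of [LYL26, WMY26, MRS+26] attain $O(D)$ in a numerically stable way by applying a quadrature rule to Owen's integral [Owe72]. Theorem 1 below is a reformulation of their approach, and its treatment of repeated features is the telescoping product of [YXBR22]. Using a fixed number of quadrature points, as proposed in [WMY26], removes the factor $D$ but is no longer exact. Guha [Guh26] gives deep trees on which it produces the wrong sign.

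Tables indexed by the decisions along a path appear in [Yan21, NW26]. They have size exponential in $D$ for each leaf and still leave $O(D)$ operations per leaf and sample. Tabulating only pieces of logarithmic size is the Four Russians idea [ADKF70]. The basis in Section 3.2.2 is the rational Bernstein basis of geometric design [Far83].

On the cryptographic side, we use matrix triples [Bea91, MZ17], secret-shared permutations [CGP20, PRRS24, BCD+23] and oblivious radix sort [HICT14, AHI+22]. We also use batched array access by prefix sums [Lau15] and one-time truth tables [IKM+13]. Secretly selected matrices occur in private mixture-of-experts inference as well [SCY+26].

### 1.4 Organization of the paper

Section 2 recalls SHAP values and fixes the cost model. Section 3 describes the algorithm and proves that it is correct. Section 4 proves the complexity bounds, and Section 5 deals with fixed-point arithmetic.

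## 2 Background and Preliminaries

### 2.1 Shapley values

Given a worth $f_S$ for every $S\subset\{1,\dots,M\}$, the Shapley value of $i$ is

$$\phi_i=\sum_{S\not\ni i}\frac{|S|!\,(M-1-|S|)!}{M!}\,(f_{S\cup\{i\}}-f_S).$$

Let $F(y)=\sum_S f_S\prod_{j\in S}y_j\prod_{j\notin S}(1-y_j)$. The coefficient above equals $\int_0^1u^{|S|}(1-u)^{M-1-|S|}du$, which gives Owen's formula [Owe72]:

$$\phi_i=\int_0^1(\partial_iF)(u,\dots,u)\,du.\tag{1}$$

We evaluate such integrals by Fejér's rule [Fej33]. For the points $u_k=\sin^2\frac{(2k-1)\pi}{4D}$, $1\le k\le D$, there are positive weights $\omega_k$ with sum 1 such that $\int_0^1g=\sum_k\omega_kg(u_k)$ for every polynomial $g$ of degree less than $D$. We have

$$u_k(1-u_k)=\tfrac14\sin^2\tfrac{(2k-1)\pi}{2D}\ge\tfrac1{4D^2},$$

so the public numbers $\mu_k=\omega_k/(u_k(1-u_k))$ lie in $(0,4D^2]$.

### 2.2 SHAP values for decision trees

All trees are full binary trees of depth $D\ge2$, and $M\ge2$. A split node $n$ has a feature index $j_n$ and a threshold $t_n$. It sends a sample $x$ to the left if $x_{j_n}<t_n$ and to the right otherwise. A leaf $\ell$ has a weight $w_\ell$.

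Every node $v$ has an integer *cover* $c_v\le N$, the number of training samples that reach it. The cover of a split node is the sum of the covers of its children. We assume that all covers are positive until Section 3.3.

For an edge $e$ from $n$ to a child $v$, put $j_e=j_n$ and $z_e=c_v/c_n$. Let $o_e\in\{0,1\}$ indicate whether $n$ sends $x$ along $e$. Let $\mathcal P_v$ be the set of edges from the root to $v$. The worth function of a tree is the path-dependent one of [LEL18], which by [JV23, (7) and Lemma 4] equals

$$f_S(x)=\sum_\ell w_\ell\prod_{\substack{e\in\mathcal P_\ell\\ j_e\in S}}o_e\prod_{\substack{e\in\mathcal P_\ell\\ j_e\notin S}}z_e.\tag{2}$$

Its Shapley values are the SHAP values $\phi_i(x)$. The SHAP values of an ensemble are the sums of those of its trees.

### 2.3 Secure Multiparty Computation

The inputs are secret shares of all $j_n,t_n,c_v,w_\ell$ and of $K$ samples. The outputs are secret shares of the $KM$ SHAP values. Only the size parameters are public. An algorithm is a sequence of the following operations, and the sequence depends on these parameters alone.

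| Operation on secret data | Cost |
|---|---|
| Linear combination with public integer coefficients | $0$ |
| Product of an $a\times b$ and a $b\times c$ matrix | $ab+bc+ac$ |
| Comparison | $1$ |
| Applying a secret permutation, or its inverse, to $a$ rows of length $d$ | $ad$ |
| Division (used only in the setup) | $1$ |

A secret permutation is given by its vector of destinations. As in [JV23], we first treat real arithmetic as exact. Section 5 accounts for rounding and for the true price of a division.

Up to a constant factor, the first four costs are the numbers of words sent by the standard protocols, dealer included. Here a *word* is an element of $\mathbb Z/2^\kappa\mathbb Z$ that can hold a number or a list index. We recall these protocols.

- *Products.* The dealer shares random matrices $U,U'$ and their product. The parties open $X-U$ and $Y-U'$ and obtain shares of $XY$ locally [Bea91, MZ17].
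- *Comparisons and truncations.* The dealer shares a random word both arithmetically and bitwise. The parties use it as a mask and evaluate a Boolean circuit with $O(\kappa)$ AND gates, each costing $O(1)$ bits [EGK+20].
- *Permutations.* Party $i$ holds a random permutation $\tau_i$, and the dealer shares $U$ and $\tau_i(U)$. The array $X-U$ is opened to party $i$, who adds $\tau_i(X-U)$ to its share of $\tau_i(U)$. Doing this once for each party shuffles $X$ by a permutation that no proper coalition knows [CGP20, PRRS24]. To apply a secret permutation, shuffle the data together with the destinations and open the latter, which are now uniformly random. To apply the inverse, undo the public move and then the shuffle.

These protocols are information-theoretically secure against all but one of the parties. By composition [Can00], so is every algorithm in the model. Operations that can run in parallel form one *step*.

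### 2.4 Sorting and table lookups

The next two lemmas are known [HICT14, AHI+22, Lau15]. We include the proofs to fix the costs. Keys are always shared bit by bit.

**Lemma 1.** *The permutation that stably sorts $Q$ secret keys of $b$ bits can be computed at cost $O(Qb)$ in $O(b)$ steps.*

*Proof.* Start from the identity and process the bits from the least significant one. Apply the current permutation to the next column of bits, and call the result $y_1,\dots,y_Q$. A stable sort by this column sends position $a$ to

$$(1-y_a)\sum_{l\le a}(1-y_l)+y_a\Big(\sum_{l\le Q}(1-y_l)+\sum_{l\le a}y_l\Big).$$

Applying the inverse of the current permutation to this vector gives the new destinations. Each bit costs $O(Q)$. ∎

**Lemma 2.** *Let $\alpha_1<\dots<\alpha_P$ be public $b$-bit keys and let $\alpha_{\iota(1)},\dots,\alpha_{\iota(Q)}$ be secret queries. After one sort, of cost $O((P+Q)b)$, each of the following can be done for secret rows of length $d$ at cost $O((P+Q)d)$ in $O(1)$ steps:*

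- *gather: given $X_1,\dots,X_P$, compute $X_{\iota(a)}$ for all $a$;*
- *scatter: given $Y_1,\dots,Y_Q$, compute $\sum_{a:\iota(a)=p}Y_a$ for all $p$.*

*Proof.* Stably sort the list formed by the keys followed by the queries. In the sorted list, the keys that precede query $a$ are exactly $\alpha_1,\dots,\alpha_{\iota(a)}$.

To gather, attach $X_p-X_{p-1}$ to key $p$, with $X_0=0$, and attach zero to each query. Permute, take prefix sums and permute back. Query $a$ now holds $X_{\iota(a)}$.

To scatter, attach zero to each key and $Y_a$ to query $a$. Permute, take suffix sums and permute back. Key $p$ now holds $\sum_{\iota(a)\ge p}Y_a$, and consecutive differences give the result. ∎

## 3 `ClusterSHAP`

### 3.1 Notations

Fix a tree and a sample $x$. For a split node $n$, let $E_n=\{e\in\mathcal P_n: j_e=j_n\}$ be the set of earlier edges with the same feature. Define

$$A_n=\prod_{e\in E_n}o_e,\qquad Z_n=\prod_{e\in E_n}z_e,\qquad \theta_n(u)=\frac{u}{u+Z_n(1-u)}.$$

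Only $A_n$ depends on the sample. If $e$ and $e'$ are the left and right edges leaving $n$, the *state* of $n$ is

$$\sigma_n=(A_no_e,\;A_no_{e'})\in\{00,10,01\}.$$

Let $t_n^-$ be the largest threshold of a right edge in $E_n$, and let $t_n^+$ be the smallest threshold of a left edge in $E_n$. If there is no such edge, use $-\infty$ and $+\infty$ respectively.

**Lemma 3.** *We have $1/N\le Z_n\le1$. Given $x_{j_n}$ and $t_n^\pm$, the state $\sigma_n$ can be computed at cost $O(1)$.*

*Proof.* The number $Z_n$ is a subproduct of $\prod_{e\in\mathcal P_n}z_e=c_n/c_{\mathrm{root}}$, whose factors lie in $(0,1]$. Moreover, $A_n=1$ if and only if $t_n^-\le x_{j_n}<t_n^+$. One more comparison, with $t_n$, gives the state. ∎

Introduce a variable $\vartheta_n$ for each split node. For an edge $e$ leaving $n$, put

$$p_e=z_e+A_n(o_e-z_e)\,\vartheta_n .$$

This polynomial depends on $x$ only through $\sigma_n$. It equals $z_e$ in state $00$ and $\vartheta_no_e+(1-\vartheta_n)z_e$ in the other two states. So for $\vartheta_n\in[0,1]$, the two values $p_e$ at a node are nonnegative and sum to 1. Finally, define the multilinear polynomial

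$$G=\sum_\ell w_\ell\prod_{e\in\mathcal P_\ell}p_e .$$

For a polynomial $g$ in these variables, we write $g\langle u\rangle$ for its value when $\vartheta_n=\theta_n(u)$ for all $n$. We also put $\Delta_ng=\vartheta_n(1-\vartheta_n)\,\partial g/\partial\vartheta_n$.

### 3.2 The algorithm

We start by assigning a single number to each split node. This formula is essentially that of [LYL26, WMY26].

**Theorem 1.** *The SHAP values of a tree are*

$$\phi_i(x)=\sum_{n:\,j_n=i}\psi_n,\qquad\text{where}\quad \psi_n=\sum_{k=1}^D\mu_k\,(\Delta_nG)\langle u_k\rangle.\tag{3}$$

*Proof.* Let $O_{\ell,j}$ and $Z_{\ell,j}$ be the products of $o_e$ and of $z_e$ over the edges $e\in\mathcal P_\ell$ with $j_e=j$. By (2),

$$F(y)=\sum_\ell w_\ell\prod_{j}\big(y_jO_{\ell,j}+(1-y_j)Z_{\ell,j}\big).\tag{4}$$

A feature that is absent from the path contributes the factor 1. Hence $F$ has total degree at most $D$.

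Let $e$ leave $n$, let $j=j_n$ and $y_j\in(0,1)$, and substitute $\vartheta_n=\theta_n(y_j)$. Checking the cases $A_n=0$ and $A_n=1$ gives

$$\big(y_jA_n+(1-y_j)Z_n\big)\,p_e=y_jA_no_e+(1-y_j)Z_nz_e.$$

Apply this identity in turn to the edges of $\mathcal P_\ell$ with feature $j$, starting at the top, where $A_n=Z_n=1$. The product of their $p_e$ is then the $j$th factor in (4). Therefore $F(y)$ is the value of $G$ at $\vartheta_n=\theta_n(y_{j_n})$, for all $y\in(0,1)^M$.

Since $\theta_n'(u)=\theta_n(u)(1-\theta_n(u))/(u(1-u))$, the chain rule gives

$$(\partial_iF)(u,\dots,u)=\frac1{u(1-u)}\sum_{n:\,j_n=i}(\Delta_nG)\langle u\rangle .$$

The left side is a polynomial of degree less than $D$. Now apply (1) and Fejér's rule. ∎

Evaluating (3) as it stands costs $O(D)$ per node. This is affordable near the root, where there are few nodes. The rest of this section avoids it near the leaves.

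#### 3.2.1 Crown, blocks and clusters

The *height* of a node is its distance to the leaves. Let $h=\lceil\log_2D\rceil$, and let $s$ be the largest power of two with $s\le\max(1,h/5)$.

- The *crown* is the set of nodes of height greater than $h$.
- A *block* is the subtree rooted at a node $v$ of height $h$. There are $2^{D-h}\le2^D/D$ blocks.
- Each node $v'$ of height $\log_2s$ in the block of $v$ defines a *cluster* $C$. It consists of the proper ancestors of $v'$ in the block and the $s-1$ split nodes of the subtree rooted at $v'$.

Clusters are indexed by the nodes $v'$ and may overlap. A tree has $2^D/s$ clusters, each with $r=h-\log_2s+s-1$ nodes. The *pattern* $\sigma_C=(\sigma_n)_{n\in C}$ is a $2r$-bit string that takes one of $P=3^r$ values. Put $m=2r+1$. We have $r\le1.2h$ and $r\le12s$, and $1.2\log_23<1.91$, so

$$m=O(s),\qquad m=O(\log D),\qquad P\le4D^{1.91}.\tag{5}$$

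For a block with root $v$ and a cluster $C$ defined by a node $v'$ in it, let

$$\rho_v=\prod_{e\in\mathcal P_v}p_e,\qquad g_C=\sum_{\ell\text{ below }v'}w_\ell\prod_{e\in\mathcal P_\ell\setminus\mathcal P_v}p_e,\qquad R_v=\sum_{C\text{ in block }v}g_C .$$

Here "below $v'$" includes $v'$ itself if it is a leaf. Then

$$G=\sum_v\rho_vR_v.\tag{6}$$

The polynomial $\rho_v$ involves only variables of the crown. The polynomial $g_C$ involves only the variables of $C$, and it depends on $x$ only through $\sigma_C$.

For an edge $e$ leaving a crown node $n$, put $\lambda_e(u)=(\Delta_np_e)\langle u\rangle/p_e\langle u\rangle$. For $0<u<1$ the denominator is at least $(1-\theta_n(u))z_e>0$.

**Lemma 4.** *For a crown node $n$ and $0<u<1$,*

$$(\Delta_nG)\langle u\rangle=\sum_{e\text{ leaving }n}\lambda_e(u)\sum_{v:\,e\in\mathcal P_v}\rho_v\langle u\rangle R_v\langle u\rangle,$$

*where $v$ runs over block roots. Moreover, $|\lambda_e(u)|\le1$.*

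*Proof.* In (6), the variable $\vartheta_n$ occurs only in those $\rho_v$ whose path contains an edge $e$ leaving $n$. It occurs there only in the factor $p_e$. This gives the formula.

If $A_n=0$, then $\lambda_e=0$. If $A_n=1$ and $o_e=0$, then $\lambda_e=-\theta_n$. If $A_n=o_e=1$, then $p_e\langle u\rangle\ge\theta_n$, so $0\le\lambda_e\le1$. ∎

#### 3.2.2 Size reduction

A multilinear polynomial in $d$ variables has $2^d$ coefficients. After the substitution $\vartheta=\theta(u)$, only $d+1$ numbers remain, and they are no larger than the values of the polynomial.

Let $Z_1,\dots,Z_d>0$ and $\theta_a(u)=u/(u+Z_a(1-u))$. For $\xi\in\{0,1\}^d$, put $Z(\xi)=\prod_{a:\xi_a=0}Z_a$. For $0\le i\le d$, define

$$\pi_i=\sum_{|\xi|=i}Z(\xi),\qquad \Pi(u)=\prod_{a=1}^d\big(u+Z_a(1-u)\big),\qquad b_i(u)=\frac{\pi_i\,u^i(1-u)^{d-i}}{\Pi(u)}.$$

**Lemma 5.** *For every multilinear polynomial $g$ in $d$ variables,*

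$$g(\theta_1(u),\dots,\theta_d(u))=\sum_{i=0}^d\hat g_i\,b_i(u),\qquad\text{where}\quad\hat g_i=\frac1{\pi_i}\sum_{|\xi|=i}Z(\xi)\,g(\xi).$$

*On $[0,1]$ the functions $b_i$ are nonnegative and sum to 1, and $|\hat g_i|\le\max_\xi|g(\xi)|$. If $g=\prod_ag_a(\vartheta_a)$ with each $g_a$ affine, then $\pi_i\hat g_i$ is the coefficient of $X^i$ in $\prod_a\big(g_a(0)Z_a+g_a(1)X\big)$.*

*Proof.* By multilinearity, $g(\theta)=\sum_\xi g(\xi)\prod_a\theta_a^{\xi_a}(1-\theta_a)^{1-\xi_a}$. The product equals $Z(\xi)\,u^{|\xi|}(1-u)^{d-|\xi|}/\Pi(u)$. Grouping the terms by $|\xi|$ gives the expansion. Taking $g=1$ shows that $\sum_ib_i=1$. Each $\hat g_i$ is a weighted average of values $g(\xi)$, which gives the bound. The last claim follows by expanding the product. ∎

#### 3.2.3 Computing the tables of a cluster

The polynomial $\Delta_ng_C$ is quadratic in $\vartheta_n$, so Lemma 5 does not apply to it directly. We therefore give every $n\in C$ a second variable $\vartheta_n^*$, with the same parameter $Z_n$, and define

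$$g_{C,n}=\vartheta_n(1-\vartheta_n^*)\,\frac{\partial g_C}{\partial\vartheta_n}.$$

Both $g_C$ and $g_{C,n}$ are multilinear in these $2r$ variables. Setting $\vartheta_n^*=\vartheta_n$ turns $g_{C,n}$ into $\Delta_ng_C$. Apply Lemma 5 with $d=2r$, and define:

- $B_C$, the $D\times m$ matrix with entries $b_i(u_k)$;
- $\gamma_C[\sigma]$, the vector of the $m$ coefficients of $g_C$ when the pattern is $\sigma$;
- $\Gamma_C[\sigma]$, the $r\times m$ matrix whose row $n$ holds the coefficients of $g_{C,n}$ when the pattern is $\sigma$.

The matrix $B_C$ does not depend on the pattern, because the $Z_n$ do not depend on the sample.

**Lemma 6.** *For every sample, every $n\in C$ and every $k$,*

$$g_C\langle u_k\rangle=\big(B_C\,\gamma_C[\sigma_C]\big)_k,\qquad(\Delta_ng_C)\langle u_k\rangle=\big(\Gamma_C[\sigma_C]\,B_C^t\big)_{n,k}.$$

*The entries of $B_C$ lie in $[0,1]$. Those of $\gamma_C[\sigma]$ and $\Gamma_C[\sigma]$ have absolute value at most $2\max_\ell|w_\ell|$. Given the $z_e$ and $Z_n$, the matrix $B_C$ and the tables for all $P$ patterns can be computed at cost $O(Pr^4+Dr)$, with $O(D)$ divisions.*

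*Proof.* The identities are instances of Lemma 5.

On the unit cube, the products $\prod_{e\in\mathcal P_\ell\setminus\mathcal P_v}p_e$ are nonnegative and sum to 1 over the leaves of the block. Hence $|g_C|\le\max|w_\ell|$ there. The derivative $\partial g_C/\partial\vartheta_n$ is a difference of two such values. The bounds now follow from Lemma 5.

For each pattern, each of the $r+1$ polynomials $g_C$ and $g_{C,n}$ is a linear combination of at most $s$ products of affine functions in distinct variables. By the last part of Lemma 5, each product is expanded with $O(r^2)$ multiplications. Since $s\le r$, this costs $O(r^4)$ per pattern. The $\pi_i$ come from the case $g=1$. The only divisions are the $m+D$ reciprocals $1/\pi_i$ and $1/\Pi(u_k)$, and $B_C$ then takes $O(Dr)$ multiplications. ∎

#### 3.2.4 Applying a secretly selected matrix

Gathering the matrix $\Gamma_C[\sigma_C]$ separately for each sample would cost $\Theta(m^2)$, which is too much by a factor $m$. The next lemma lets $m$ samples share one copy without revealing how often any pattern occurs.

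**Lemma 7.** *In the setting of Lemma 2, suppose that $b\le m$. Let $X_1,\dots,X_P$ be secret $m\times m$ matrices and let $y_1,\dots,y_Q$ be secret vectors of length $m$. All the products $X_{\iota(a)}y_a$ can be computed at cost $O(Qm+Pm^2)$ in $O(b)$ steps.*

*Proof.* By repeating a query fewer than $m$ times, we may assume that $m$ divides $Q$. In front of the list, put $m$ dummy queries for each key, each with the zero vector. Stably sort the resulting $Q+Pm$ queries by key, moving keys and vectors with them. This costs $O((Q+Pm)m)$. Cut the sorted list into consecutive *segments* of length $m$.

We claim that every true query has the same key as the first entry of its segment. Otherwise that entry has a smaller key, and by stability the $m$ dummies of the query's key lie strictly between the two. This is impossible in a segment of length $m$.

For each of the $Q/m+P$ segments, gather the matrix selected by the key of its first entry. By Lemma 2 with $d=m^2$, this costs $O((Q/m+P)m^2)$. Multiply each gathered matrix by the $m\times m$ matrix whose columns are the vectors of its segment, at cost $3m^2$ per segment. Finally, undo the sort and discard the added queries. ∎

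For a single sample, we instead move the expensive part ahead of time, in the manner of [IKM+13].

**Lemma 8.** *Let $X_0,\dots,X_{P-1}$ be secret $a\times b$ matrices. After a preparation of cost $O(Pab)$, one product $X_\iota y$ with a secret index $\iota$ and a secret vector $y$ can be computed at cost $O(a+b)$ in $O(1)$ steps. The preparation does not depend on $\iota$ or $y$.*

*Proof.* The dealer shares a uniform $\iota_0\in\{0,\dots,P-1\}$ and a uniform vector of words $y_0$. Using $P$ comparisons and one secret permutation, the parties compute the rotated table $X'_p=X_{(p+\iota_0)\bmod P}$. They also compute all the products $X'_py_0$ in the ring of words. This is the preparation.

Given $\iota$ and $y$, they open $p=(\iota-\iota_0)\bmod P$ and $y-y_0$. Both values are uniform and independent of the secrets. Shares of

$$X_\iota y=X'_p(y-y_0)+X'_py_0$$

are then obtained locally. In fixed point, the $a$ entries are truncated afterwards. ∎

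#### 3.2.5 Putting everything together

For each block root $v$ and each cluster $C$ in its block, define the vectors

$$\mathbf R_v=\sum_{C\text{ in block }v}B_C\,\gamma_C[\sigma_C]\in\mathbb R^D,\qquad \eta_C=B_C^t\,\big(\mu_k\,\rho_v\langle u_k\rangle\big)_{k=1}^D\in\mathbb R^m.\tag{7}$$

**Theorem 2.** *For a crown node $n$,*

$$\psi_n=\sum_{k=1}^D\mu_k\sum_{e\text{ leaving }n}\lambda_e(u_k)\sum_{v:\,e\in\mathcal P_v}\rho_v\langle u_k\rangle\,\mathbf R_{v,k}.\tag{8}$$

*For every other split node $n$,*

$$\psi_n=\sum_{C\ni n}\big(\Gamma_C[\sigma_C]\,\eta_C\big)_n.\tag{9}$$

*Proof.* By Lemma 6, $\mathbf R_{v,k}=R_v\langle u_k\rangle$, so (8) follows from (3) and Lemma 4.

Now let $n$ lie in the block of $v$. By (6), $\Delta_nG=\rho_v\sum_{C\ni n}\Delta_ng_C$. Substituting this into (3) and using Lemma 6 gives

$$\psi_n=\sum_{C\ni n}\sum_{k=1}^D\big(\Gamma_C[\sigma_C]B_C^t\big)_{n,k}\;\mu_k\,\rho_v\langle u_k\rangle,$$

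which is (9). ∎

We can now state the algorithm. The *setup* depends only on the model.

- **S1.** Compute all $z_e$, $Z_n$ and $t_n^\pm$.
- **S2.** For each edge leaving a crown node and each of the three states, compute $p_e\langle u_k\rangle$ and $\lambda_e(u_k)$ for all $k$.
- **S3.** For each cluster, compute $B_C$, $\gamma_C$ and $\Gamma_C$.
- **S4.** Perform the sort of Lemma 2, with keys $1,\dots,M$ and with the indices $j_n$ of all split nodes of all trees as queries.

A batch of $K$ samples is then processed as follows.

1. Gather $x_{j_n}$ for all nodes and samples, and compute the states.
2. In the crown, select $p_e\langle u_k\rangle$ and $\lambda_e(u_k)$ according to the states. Compute all $\rho_v\langle u_k\rangle$.
3. For each cluster, gather the vectors $\gamma_C[\sigma_C]$, using the $K$ patterns as queries.
4. For each block, compute (7) for the whole batch by two matrix products.
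5. For each cluster, compute the $K$ vectors $\Gamma_C[\sigma_C]\,\eta_C$ by Lemma 7, padding the matrices with zero rows.
6. Compute all $\psi_n$ by (8) and (9), and scatter them to the features $j_n$.

By Theorems 1 and 2, the outputs are the SHAP values of the ensemble. The *direct variant* takes $h=0$ instead. Its blocks are the leaves, $R_v=w_v$, and S3 and Steps 3–5 are omitted.

### 3.3 The 0-cover case

Suppose that some nodes other than the root have cover zero. We follow the convention of [JV23, (15)]. If the left child of $n$ has cover zero, the evaluation always goes right. Otherwise, if the right child has cover zero, it always goes left.

At such a node, the setup puts $z_e=0$ on the avoided edge and $z_e=1$ on the other. It also replaces $t_n$ by $-\infty$ or $+\infty$, so that $o_e=z_e$ on both edges for every sample. With these values, (2) is the worth function of [JV23]. We further put $Z_n=1$ when $c_n=0$, and $\lambda_e=0$ when $z_e=0$. All of this costs $O(1)$ per stored number, and infinite thresholds are represented by values outside the range of the features.

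Positivity of the covers was used in three places.

- *Lemma 3.* If $c_n>0$, all ancestors of $n$ have positive cover and the proof is unchanged. If $c_n=0$, then $Z_n=1$.
- *Theorem 1.* For a leaf of positive cover, the telescoping argument is unchanged. For any other leaf, the first edge of its path that enters a node of cover zero has $z_e=o_e=0$, and hence $p_e=0$. That leaf contributes zero to both $F$ and $G$.
- *Lemma 4.* An edge with $z_e=0$ has $p_e=0$ identically, so it contributes nothing to $\Delta_nG$. This agrees with $\lambda_e=0$.

Theorems 1 and 2 therefore hold in this case too.

## 4 Complexity Analysis

**Theorem 3.** *Consider a secret-shared ensemble of $T$ full binary trees of depth $D\ge2$ on $M\ge2$ features, and let $V=T2^D+M$. In the model of Section 2.3, secret shares of the exact SHAP values can be computed within each of the following bounds.*

*i) For a batch of $K$ secret samples, the total cost is*

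$$O\big(KV+TD^22^D+V\log M\big).$$

*This is $O(V)$ per sample when $K\ge D^2+\log M$. The local work is $O\big(K(TD2^D+M)+TD^22^D+V\log M\big)$ operations.*

*ii) After a sample-independent preparation of cost $O(TD^22^D+V\log M)$, one secret sample costs $O(V)$. Each preparation serves one sample.*

*iii) If only scalar multiplications are allowed, $K$ samples cost $O\big(K(TD2^D+M)+V\log M\big)$.*

*In each case the sample-dependent part takes $O(\log D)$ steps.*

*Proof.* i) We go through the algorithm. The costs of S1–S3 and Steps 2–5 are given for one tree.

- **S1.** Each node compares its feature index with those of its fewer than $D$ ancestors, and accumulates a product, a maximum and a minimum. This costs $O(D2^D)$.
- **S2.** There are $O(D)$ numbers per edge, so this costs $O(D2^D)$.
- **S3.** By Lemma 6 and (5), the $2^D/s$ clusters cost $O(2^D(Pr^3+D))=O(D^22^D)$.
- **S4.** The bits of each $j_n$ are found with $O(\log M)$ comparisons. Together with the sort, this costs $O(V\log M)$ for the ensemble.
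- **Step 1.** Lemma 2 with $d=K$ and Lemma 3 give $O(KV)$ for the ensemble.
- **Step 2.** Each selection takes two multiplications by state bits. For the products, fix a sample and a point $u_k$, and let $H=D-h$ be the depth of the block roots. For each node at depth $\max(0,H-\lceil\log_2D\rceil)$, compute the product along its path by a balanced multiplication tree. Then descend the remaining levels one at a time. This takes $O(2^H)$ multiplications and $O(\log D)$ steps. The total is $O(KD2^{D-h})=O(K2^D)$.
- **Step 3.** By Lemma 2, each cluster costs $O((K+P)m)$. By (5), the total is $O((K+P)2^D)$.
- **Step 4.** Placed side by side, the matrices $B_C$ of a block form a matrix with $D$ rows and $m2^h/s=O(D)$ columns. Multiplying this matrix, or its transpose, by $K$ vectors costs $O(D^2+KD)$. Over at most $2^D/D$ blocks, the total is $O((D+K)2^D)$.
- **Step 5.** By Lemma 7, each cluster costs $O(Km+Pm^2)$. The total is $O((K+Pm)2^D)=O((K+D^2)2^D)$.
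- **Step 6.** The inner sums in (8) are subtree sums, which are computed locally from the leaves of the crown upwards. So (8) takes $O(D2^{D-h})=O(2^D)$ multiplications per tree and sample. Formula (9) is linear and has $r2^D/s=O(2^D)$ terms in all. The scatter costs $O(KV)$ for the ensemble.

Adding these bounds gives the stated cost. Steps 2, 3 and 5 have depth $O(\log D)$, and the others have depth $O(1)$.

The local work is proportional to the bounds above, except in the matrix products. With schoolbook multiplication, these take $O(KD2^D)$ operations per tree in Step 4 and $O((Km+Pm^2)2^D)$ in Step 5. By (5), both are within the stated bound.

ii) Take $K=1$, and carry out Steps 3, 4 and 5 by Lemma 8. The index of a pattern is its value as a ternary number, which is linear in the state bits. Step 3 is the case $b=1$, $y=1$ of that lemma, and Step 4 uses tables with a single entry.

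The preparation consists of the setup, $O(Pm^2)$ per cluster and $O(D^2)$ per block. This is within the stated bound. Afterwards, a cluster costs $O(m)$ and a block costs $O(D)$, which is $O(2^D)$ per tree.

iii) Use the direct variant. Its setup costs $O(TD2^D+V\log M)$. With $h=0$, Step 2 and formula (8) cost $O(D2^D)$ per tree and sample, and the gather and scatter cost $O(KV)$. ∎

## 5 Fixed-Point Implementation

A bound in words would mean little if the words had to be very long. The bounds in Lemmas 4 and 6 show that this does not happen.

**Proposition 1.** *Suppose that feature values, thresholds and leaf weights are fixed-point numbers of at most $f$ bits, and that $|w_\ell|\le1$. There is a word length*

$$\kappa=O\big(f+D+\log(TMKN)\big)$$

*for which the algorithms of Theorem 3 return every SHAP value with absolute error at most $2^{-f}$. The numbers of $\kappa$-bit words sent, dealer included, satisfy the bounds of Theorem 3 with an additional setup term $O(TD2^D\log^2\kappa)$.*

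*Proof.* Put $X=T2^D$, and let $\delta$ be the fixed-point unit. Suppose first that the setup stores every number with error at most $\delta$.

The states are exact, since they come from comparisons of inputs. Selections, permutations, gathers and scatters act exactly on the stored integers; any wrap-around in Lemma 2 cancels in the ring.

Each $\rho_v\langle u_k\rangle$ is a product of at most $D$ numbers in $[0,1]$. If two such numbers have errors $\epsilon$ and $\epsilon'$, their truncated product has error at most $(1+\epsilon)(1+\epsilon')(1+\delta)-1$. Hence the error in $\rho_v\langle u_k\rangle$ is at most $(1+\delta)^{2D}-1\le4D\delta$, provided that $2D\delta\le1$.

What remains is (7), (8), (9) and the final sums. These form a constant number of layers, in each of which a value is a sum of $X^{O(1)}$ products of two earlier values. By Lemmas 4 and 6 and the bound on $\mu_k$, all the exact values are at most $X^{O(1)}$ in absolute value. As long as the errors are below 1, each layer therefore multiplies them by at most $X^{O(1)}$. The final error is $X^{O(1)}\delta$, and it suffices to take $\delta=2^{-f}X^{-c}$ for a suitable constant $c$. Words of the stated length then hold all products and list indices.

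We turn to the setup. Each $Z_n$ is a product of fewer than $D$ numbers in $[0,1]$. The expansions in Lemma 6 multiply $2r$ linear forms with coefficients in $[-1,1]$, so they amplify errors by at most $2^{O(r)}$. Each stored number involves a bounded number of nested divisions. Apart from the integer covers, the denominators satisfy

$$u_k+Z_n(1-u_k)\ge\frac1N,\qquad p_e\langle u_k\rangle\ge\frac1{4D^2N^2}\ \ (z_e>0),\qquad \pi_i,\ \Pi(u_k)\ge N^{-2r}.$$

These follow from $Z_n\ge1/N$, from $z_e\ge1/N$ when $z_e>0$, and from $1-u_k\ge1/(4D^2)$. The total amplification is thus at most $(2N)^{O(\log D)}$. It suffices to run S1–S3 on words of $O(\kappa\log D)$ bits and to round the results.

On these longer words, a multiplication costs $O(\log D)$ ordinary words. A division takes $O(\log\kappa)$ comparisons and multiplications, by a binary search for the leading bit followed by Newton's iteration. The tables then cost $O(Pr^3\log D)=O(D^2)$ per node, by (5). The other $O(D)$ operations per node, which include all the divisions, cost $O(D\log D\log\kappa)$. Since we may take $\kappa\ge D$, this gives the additional term. ∎

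## 6 Conclusion

For batches of at least $D^2+\log M$ samples, the exact SHAP values of a secret-shared ensemble of full binary trees can be computed with $O(T2^D+M)$ words of communication per sample in the trusted-dealer model. The previous bound was $O(T\widetilde MD2^D)$. Up to a constant factor, explaining a sample then costs no more than evaluating every split on it.

We prove no lower bound. Three questions remain open. Can linear total cost be reached for a single sample, preparation included? Can the result be extended to unbalanced trees of secret shape, with a cost linear in the true number of nodes? At what depth does clustering overtake the direct variant in an implementation?

## References

- **[ADKF70]** V. Arlazarov, E. Dinic, M. Kronrod, and I. Faradzev. On economical construction of the transitive closure of a directed graph. *Soviet Math. Dokl.*, 11, 1970.
- **[AHI+22]** G. Asharov, K. Hamada, D. Ikarashi, R. Kikuchi, A. Nof, B. Pinkas, K. Takahashi, and J. Tomida. Efficient secure three-party sorting with applications to data analysis and heavy hitters. In *ACM CCS*, 2022.
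- **[BCD+23]** M. Georgieva Belorgey et al. Manticore: A framework for efficient multiparty computation supporting real number and Boolean arithmetic. *J. Cryptol.*, 36(3):31, 2023.
- **[Bea91]** D. Beaver. Efficient multiparty protocols using circuit randomization. In *CRYPTO*, 1991.
- **[Can00]** R. Canetti. Security and composition of multiparty cryptographic protocols. *J. Cryptol.*, 13(1), 2000.
- **[CGP20]** M. Chase, E. Ghosh, and O. Poburinnaya. Secret-shared shuffle. In *ASIACRYPT*, 2020.
- **[EGK+20]** D. Escudero, S. Ghosh, M. Keller, R. Rachuri, and P. Scholl. Improved primitives for MPC over mixed arithmetic-binary circuits. In *CRYPTO*, 2020.
- **[Far83]** G. Farin. Algorithms for rational Bézier curves. *Computer-Aided Design*, 15(2), 1983.
- **[Fej33]** L. Fejér. Mechanische Quadraturen mit positiven Cotesschen Zahlen. *Math. Z.*, 37, 1933.
- **[Guh26]** S. Guha. Who explains the explanations? Correctness, memory, shape and streams. arXiv:2612.15941, 2026.
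- **[HICT14]** K. Hamada, D. Ikarashi, K. Chida, and K. Takahashi. Oblivious radix sort: An efficient sorting algorithm for practical secure multi-party computation. Cryptology ePrint Archive, 2014/121.
- **[IKM+13]** Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi, and A. Paskin-Cherniavsky. On the power of correlated randomness in secure computation. In *TCC*, 2013.
- **[JV23]** D. Jetchev and M. Vuille. XorSHAP: Privacy-preserving explainable AI for decision tree models. Cryptology ePrint Archive, 2023/1859, whose numbering we use. Journal version in *IACR Communications in Cryptology*, 1(4).
- **[KMM+22]** A. Karczmarz, T. Michalak, A. Mukherjee, P. Sankowski, and P. Wygocki. Improved feature importance computation for tree models based on the Banzhaf value. In *UAI*, 2022.
- **[Lau15]** P. Laud. Parallel oblivious array access for secure multiparty computation and privacy-preserving minimum spanning trees. *Proc. Priv. Enhancing Technol.*, 2015(2).
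- **[LEL18]** S. Lundberg, G. Erion, and S.-I. Lee. Consistent individualized feature attribution for tree ensembles. arXiv:1802.03888, 2018.
- **[LL17]** S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. In *NeurIPS*, 2017.
- **[LYL26]** W. Li, Y. Yu, and B. K. H. Low. TreeGrad-Ranker: Feature ranking via $O(L)$-time gradients for decision trees. In *ICLR*, 2026. arXiv:2602.11623.
- **[MRS+26]** M. Mohammadi, G. Reznikov, P. Sinitcyn, K. Muandet, and S. L. Chau. QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870, 2026.
- **[MZ17]** P. Mohassel and Y. Zhang. SecureML: A system for scalable privacy-preserving machine learning. In *IEEE S&P*, 2017.
- **[NW26]** A. Nadel and R. Wettenstein. From decision trees to Boolean logic: A fast and unified SHAP algorithm. In *AAAI*, 2026.
- **[Owe72]** G. Owen. Multilinear extensions of games. *Management Science*, 18(5), 1972.
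- **[PRRS24]** S. Peceny, S. Raghuraman, P. Rindal, and H. Shah. Efficient permutation correlations and batched random access for two-party computation. Cryptology ePrint Archive, 2024/547.
- **[SCY+26]** B. Shen, Y. Chen, P. Yang, B. Zhang, X. Zhang, and Z. L. Jiang. SecMoE: Communication-efficient secure MoE inference via select-then-compute. arXiv:2601.06790, 2026.
- **[WMY26]** R. Wettenstein, R. Mitchell, and P. Yu. Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497, 2026.
- **[Yan21]** J. Yang. Fast TreeSHAP: Accelerating SHAP value computation for trees. arXiv:2109.09847, 2021.
- **[YXBR22]** P. Yu, C. Xu, A. Bifet, and J. Read. Linear TreeShap. In *NeurIPS*, 2022. arXiv:2209.08192.
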